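# Optimal Observation Abstraction for Information Belief Space Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that is rewarded for reducing uncertainty must evaluate the entropy of one posterior belief for every possible observation. Barenboim and Indelman showed that clustering $N_o$ observations into $C$ groups changes the expected entropy by at most $\log(N_o/C)$, at every belief. We remove the dependence on $N_o$. Every observation model on $N$ states has an abstraction with $C\ge N$ observations that preserves the expected state-dependent reward exactly, and the expected entropy to within $O(\sqrt{N/C})$ at every belief. This rate is optimal among all abstract models for $C$ up to a constant multiple of $N^2$. For $C<N$, the optimal error is $\log(N/C)+O(1)$. Thus $O(N/\epsilon^2)$ reward evaluations give accuracy $\epsilon$, whereas clustering can require a number exponential in $N$. The bounds extend to value functions, continuous observations and particle beliefs, and a sampling procedure attains them with a logarithmic overhead.

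## 1 Introduction

An agent that localizes itself or explores its surroundings is judged by how much it knows about the state. Such tasks are modeled as partially observable Markov decision processes (POMDPs) whose reward depends on the belief, usually through its entropy [Araya-López et al., 2010]. The expected reward of an action then involves one posterior per observation, and the number of observations may grow exponentially with the number of sensors.

Several methods replace this computation by a cheaper one with bounded error. Sztyglic and Indelman [2021] reduce the number of state particles. Yotam and Indelman [2023] split a multivariate observation into groups of components and bound the expected entropy through the groups. Our starting point is the method of Barenboim and Indelman [2022], which merges the observations into $C$ clusters of size $K=N_o/C$. Their main theorem states that the expected entropy then increases by an amount between $0$ and $\log K$, whatever the belief. For a fixed budget $C$ this guarantee deteriorates as $N_o$ grows, and it is at least $\log 2$ whenever any merging takes place.

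Information theorists have studied the best choice of clusters under the name of channel degrading. For a given belief on $N$ states, greedy merging loses $O_N(C^{-2/(N-1)})$ [Kartowsky and Tal, 2017]. This exponent is optimal for clustering [Tal, 2015]. It is also optimal for upgrading, where the simplified model is more informative than the original [Ordentlich and Tal, 2020]. The resulting guarantees require a number of observations exponential in $N$.

Our approach is closer to sparsification, which keeps a few terms of a sum and reweights them. In dimension $n$, $O(n/\epsilon^2)$ terms suffice for sums of squares of linear forms [Batson et al., 2012] and, by a recent result, for sums of their absolute values [Reis and Rothvoss, 2026]. Jambulapati et al. [2023] treat more general losses with additional logarithmic factors. Entropy can be expressed through absolute values, since $x\log x$ is a mixture of the functions $|x-t|$ up to affine terms. However, a bound applied separately at each scale of $t$ pays for the number of scales. We avoid this loss by representing entropy as the location parameter of a stable law. The representation comes from the streaming algorithm of Clifford and Cosma [2013]; here it is used to control all mixtures of beliefs at once.

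The paper makes four contributions. First, we replace the bound $\log(N_o/C)$ by $O(\sqrt{N/C})$ for $C\ge N$, and by $\log(N/C)+O(1)$ for $C<N$. Second, we transfer these bounds to value functions, continuous observations and the particle estimator of entropy. Third, we prove matching lower bounds against all abstract models, and show that no clustering achieves our rate. Last, we analyze a sampling construction whose cost does not depend on $N_o$.

## 2 Preliminaries

### 2.1 POMDP Formulation

Consider a POMDP with states $S=\{1,\dots,N\}$, transition model $T$, observation model $Z(o\mid s)$ and horizon $\mathcal T$. Beliefs belong to the probability simplex $\Delta$. We use the reward of Barenboim and Indelman [2022],

$$R(b,a,b')=\omega_1\mathbb E_{s\sim b'}[r(s,a)]+\omega_2\mathcal H(b'),$$

where $b'$ is the posterior and $\mathcal H$ is Shannon entropy in nats. The value $V^\pi(b_t)$ of a policy $\pi$ is the expected sum of rewards at times $t,\dots,\mathcal T-1$.

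### 2.2 Expected Entropy

For a nonnegative vector $x$, define

$$\phi(x)=\|x\|_1\,\mathcal H\big(x/\|x\|_1\big),\qquad \phi(0)=0.$$

This function is continuous and positively homogeneous, and it vanishes when $x$ has at most one nonzero entry. Let $z_o=(Z(o\mid s))_{s\in S}$ be the likelihood vector of $o$, so that $\sum_o z_o=\mathbf 1$. If $b$ is the belief after the transition and before the observation, the expected posterior entropy is

$$h_Z(b)=\mathbb E_o[\mathcal H(b')]=\sum_o\phi(z_o\circ b),\tag{1}$$

where $\circ$ is the entrywise product. We also use (1) for unnormalized $b\in\mathbb R^N_+$.

Throughout, $c$ denotes a positive universal constant that may change between occurrences. Numbered constants are universal and fixed.

## 3 Expected Reward Abstraction

We first treat finitely many observations, then continuous observations and particle beliefs, and finally lower bounds. All three parts use the following definition.

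**Definition 1 (Abstract observation model).** An *abstract model of size $C$* is an observation model $\bar Z$ on $S$ with at most $C$ observations. It is a *clustering* of $Z$ if its likelihood vectors are the sums of $z_o$ over the cells of a partition. It is a *reweighting* of $Z$ if

$$\bar Z(o\mid s)=\alpha_oZ(o\mid s),\qquad \alpha_o\ge0,\qquad\sum_o\alpha_oz_o=\mathbf 1,$$

with at most $C$ nonzero weights $\alpha_o$.

The model of Barenboim and Indelman averages the likelihoods within each cluster, and has the same expected reward as the corresponding clustering. In our notation, their theorem for clusters of size at most $K$ reads

$$0\le h_{\bar Z}(b)-h_Z(b)\le\log K\qquad\text{for all }b\in\Delta.\tag{2}$$

Indeed, the difference is the mutual information between the state and the observation given the cluster.

### 3.1 Discrete Observation Space

Two properties that they established for clustering hold for every abstract model.

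**Lemma 1.** *Under an abstract model of size $C$, the expected reward requires at most $C$ reward evaluations. The expected state-dependent reward is the same as under $Z$.*

*Proof.* See Appendix A.1.

Only the entropy term remains to be controlled. Define

$$\varepsilon(N,C)=\begin{cases}c_1\sqrt{N/C},&C\ge N,\\ \log(N/C)+c_1,&C<N.\end{cases}$$

Our main result is the following.

**Theorem 1.** *There are universal constants $c_0,c_1$ with the following property. For every observation model $Z$ with $N$ states and finitely many observations, and every integer $C\ge1$, there is an abstract model $\bar Z$ of size $C$ such that*

$$|h_{\bar Z}(b)-h_Z(b)|\le\varepsilon(N,C)\qquad\text{for all }b\in\Delta.\tag{3}$$

*If $C\ge c_0N$, then $\bar Z$ can be chosen to be a reweighting of $Z$.*

*Proof.* See Appendices A.2–A.4.

Like (2), this is a deterministic guarantee for a single model at all beliefs, with no assumption on $Z$. The error can have either sign, but adding a known constant restores the form of (2):

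$$0\le\big(h_{\bar Z}(b)+\varepsilon(N,C)\big)-h_Z(b)\le2\varepsilon(N,C).$$

For example, suppose the observation consists of $d$ binary sensor readings. To enclose the expected entropy in an interval of width $\epsilon<\log2$, the bound (2) needs all $2^d$ evaluations. Theorem 1 needs $O(N/\epsilon^2)$, for every $d$.

Following Barenboim and Indelman, define the abstract value function by using $\bar Z$ for the immediate reward and $Z$ for the continuation:

$$\bar V^\pi(b_t)=\bar{\mathbb E}_o\big[R(b_t,\pi_t(b_t),\bar b_{t+1})\big]+\mathbb E_o\big[\bar V^\pi(b_{t+1})\big],\qquad \bar V^\pi(b_{\mathcal T})=0.$$

**Corollary 1.1.** *For the model of Theorem 1, every policy $\pi$ and every belief $b_t$,*

$$|\bar V^\pi(b_t)-V^\pi(b_t)|\le(\mathcal T-t)\,|\omega_2|\,\varepsilon(N,C).$$

*Proof.* See Appendix A.5.

The abstraction depends only on $Z$ and $C$. It can therefore be reused across nodes, planning sessions and transition models.

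### 3.2 Continuous Observation Space

If each $Z(\cdot\mid s)$ is a density with respect to a measure $\nu$, the sum in (1) becomes an integral. A reweighting is then a finite set of observations with weights satisfying $\sum_o\alpha_oz_o=\mathbf 1$.

If the state is also continuous, the belief is represented by $N$ particles $s^i_t$ with prior weights $q^i$. Given sampled observations $o^1,\dots,o^M$, put $z_m(i)=Z(o^m\mid s^i_t)$. The estimator used by Barenboim and Indelman [2022], following Boers et al. [2010], is

$$\hat h=-\hat\eta\sum_{m=1}^M\sum_{i=1}^N z_m(i)q^i\log\frac{z_m(i)\tau_i}{\langle z_m,q\rangle},\qquad\hat\eta^{-1}=\sum_{m=1}^M\langle z_m,q\rangle.\tag{4}$$

Here $\tau_i=\sum_jT(s^i_t\mid s^j_{t-1},a)q^j$, which we assume is positive whenever $q^i>0$. The state-dependent reward is estimated by $\hat\eta\sum_{m,i}z_m(i)q^ir(s_t^i,a)$.

**Theorem 2.**

*(i) Theorem 1 holds for $N$ states and observation densities on an arbitrary observation space.*

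*(ii) Let $C\ge c_0N$. For any particles and sampled observations, there are weights $\alpha_m\ge0$, at most $C$ of them nonzero, with the following property. For every $q$ and $T$, replacing each $z_m$ by $\alpha_mz_m$ preserves the estimated state-dependent reward and changes $\hat h$ by at most $c_1\sqrt{N/C}$.*

*Proof.* See Appendix A.6.

**Corollary 2.1.** *On a fixed sampled belief tree, using Theorem 2(ii) for the expected reward at each action node changes the estimated value of any policy by at most $c_1\mathcal T|\omega_2|\sqrt{N/C}$.*

*Proof.* See Appendix A.5.

### 3.3 Tightness of the Bounds

The next theorem applies to all abstract models, including those whose likelihood vectors are unrelated to the original ones.

**Theorem 3.** *There is a universal $c_2>0$ such that the following hold for all $N\ge2$.*

*(i) If the observation equals the state, every abstract model of size $C$ has $\sup_{b\in\Delta}|h_{\bar Z}(b)-h_Z(b)|\ge\log(N/C)$.*

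*(ii) Let the observation be the unordered pair formed by the state and a uniformly chosen other state. If $N\le C\le c_2N^2$, every abstract model of size $C$ has*

$$\sup_{b\in\Delta}|h_{\bar Z}(b)-h_Z(b)|\ge c_2\sqrt{N/C}.$$

*Proof.* See Appendix A.7.

The optimal worst-case error is therefore $\log(N/C)+O(1)$ for $C<N$, and $\Theta(\sqrt{N/C})$ for $N\le C\le c_2N^2$.

Choosing better clusters cannot give this rate. The difficulty of clustering with many states is known [Tal, 2015; Bhatt et al., 2018, Proposition 4]. For comparison, we record a version that follows from standard information inequalities.

**Proposition 1.** *If $2\le C\le e^N$, there is a model $Z$ on $N$ states such that every clustering of size $C$ satisfies, at the uniform belief,*

$$h_{\bar Z}(b)-h_Z(b)\ge\log\frac{N}{1+\log C}-1.$$

*Proof.* See Appendix A.8.

With $C=N^2$, for instance, the best clustering can err by $(1-o(1))\log N$, which is almost the whole range of the entropy. Theorem 1 gives error $O(N^{-1/2})$ with the same number of evaluations.

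## 4 Algorithms

### 4.1 Constructing the Abstraction by Sampling

The proof of Theorem 1 optimizes over a convex set for which we have no efficient separation procedure. If a logarithmic overhead and a small failure probability are acceptable, the following construction suffices.

1. For $j=1,\dots,C$, independently draw a uniform state $s_j$ and an observation $o_j\sim Z(\cdot\mid s_j)$.
2. Store the vectors $\tilde z_j=(N/C)\,z_{o_j}/\|z_{o_j}\|_1$.
3. At a belief $b$, return $\tilde h(b)=\sum_j\phi(\tilde z_j\circ b)$.

Preprocessing takes $C$ draws and $CN$ likelihood evaluations. The stored vectors need not sum exactly to $\mathbf 1$, so the state-dependent reward is computed directly as $\sum_sb(s)r(s,a)$.

**Theorem 4.** *Let $0<\delta<1$ and $C\ge N\log(eN/\delta)$. With probability at least $1-\delta$,*

$$\sup_{b\in\Delta}|\tilde h(b)-h_Z(b)|\le c\sqrt{\frac{N\log(eN/\delta)}{C}}.$$

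*Proof.* See Appendix A.9.

A single event covers all beliefs, including those that the planner selects after seeing the samples.

### 4.2 Action Selection

Let $\bar Q$ be the optimal action-value function for the abstract rewards of Theorem 1, and put $B=\mathcal T|\omega_2|\varepsilon(N,C)$. Corollary 1.1 holds for all policies, so the true optimal value of action $a$ lies in $[\bar Q(b,a)-B,\bar Q(b,a)+B]$.

As in the adaptive scheme of Barenboim and Indelman, one can increase $C$ until one interval lies above all the others. If the best action leads by $\gamma>0$, this happens once $4B<\gamma$. Hence a size

$$C=O\big(N(1+\mathcal T^2\omega_2^2/\gamma^2)\big)$$

certifies the action that exact rewards would select, regardless of $N_o$.

## 5 Conclusions

The number of reward evaluations needed to approximate the expected entropy at all beliefs is governed by the number of states. Reweighting achieves accuracy $\epsilon$ with $O(N/\epsilon^2)$ observations. This is optimal down to accuracies of order $N^{-1/2}$, and exponentially better than clustering in the worst case.

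The results are theoretical, and the gain is in the regime $N_o\gg N$. The constants in Theorem 1 are large and have not been optimized. The earlier bounds remain useful for small observation sets, very few states, or continuous beliefs that are not represented by particles. We leave open whether the optimal size can be attained in polynomial time.

## A Proofs

### A.1 Lemma 1

An abstract model has at most $C$ posteriors. If $b$ is the belief before the observation, the expected state-dependent reward is

$$\sum_o\sum_s\bar Z(o\mid s)b(s)r(s,a)=\sum_sb(s)r(s,a),$$

which does not depend on the model. ∎

### A.2 A Width Bound for Mixtures of Beliefs

The proof of Theorem 1 has three parts. Here we bound the effect of random weight changes on mixtures of beliefs whose averages have a common upper bound. Appendix A.3 uses this to remove a constant fraction of the observations, and Appendix A.4 iterates.

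In A.2 and A.3, fix $w>0$ and $z_1,\dots,z_m\in\mathbb R^N_+$ such that

$$\sum_oz_o\le\mathbf 1\quad\text{entrywise},\qquad\|z_o\|_1\le w\quad\text{for all }o.\tag{5}$$

Write $f(b)=(\phi(z_o\circ b))_{o\le m}$.

Let $\mu\in\Delta$ have positive entries and let $\Lambda\ge1$. A finite tuple $\sigma=(b_1,\dots,b_n)$ in $\mathbb R^N_+$ is *admissible* if its sum $\beta$ satisfies $\|\beta\|_1\le1$ and $\beta\le\Lambda\mu$. Let $\mathcal F_{\mu,\Lambda}\subset\mathbb R^m$ be the set of vectors $\sum_if(b_i)$ arising from admissible tuples. It is bounded and contains $0$.

**Lemma 2.** *If $g$ has independent standard Gaussian entries, or independent uniform signs, then*

$$\mathbb E\sup_{v\in\mathcal F_{\mu,\Lambda}}|\langle g,v\rangle|\le c\sqrt{w\log(e\Lambda)}.$$

We use the maximally skewed $1$-stable law. By Lemmas 2.1 and 2.2 of Clifford and Cosma [2013], after a change of sign, there is a real random variable $L$ such that

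$$\mathbb Ee^{-\theta L}=\theta^\theta\quad(\theta>0),\qquad\sum_ia_iL_i\overset d=\|a\|_1L+\phi(a)\quad(a\in\mathbb R^n_+),\tag{6}$$

where the $L_i$ are independent copies of $L$. For $0<\theta\le1$,

$$\mathbb E(1-e^{-\theta L})^2=(1-\theta^\theta)^2+\theta^{2\theta}(4^\theta-1)\le\theta^2\log^2\theta+3\theta\le4\theta.$$

When $|L|>1/\theta$, the variable inside the expectation is at least $(1-1/e)^2$. Markov's inequality gives

$$\mathbb P(|L|>u)\le11/u\qquad(u>0),\tag{7}$$

the case $u<1$ being trivial. In particular, $\mathbb E|L|^p<\infty$ for $0<p<1$.

As in Indyk [2006], we control the heavy tail by taking medians. Suppose $\zeta_1,\dots,\zeta_5$ are i.i.d. and $\mathbb P(|\zeta_1|>u)\le a/u$ for all $u>0$. Their median exceeds $u$ in absolute value only if three of them do, which has probability at most $10(a/u)^3$. Integrating,

$$\mathbb E\big[\operatorname{med}(\zeta_1,\dots,\zeta_5)^2\big]\le21a^2.\tag{8}$$

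*Proof of Lemma 2.*

**Step 1: representing a mixture by a random vector.** Fix an admissible $\sigma$ with sum $\beta$. Put $p_o=\langle z_o,\beta\rangle$, so that $\sum_op_o\le1$. Define $X\in\mathbb R^N$ by

$$X_s=\sum_ib_i(s)L_i-\phi\big((b_i(s))_i\big).$$

By (6), $X_s\overset d=\beta_sL$. The coordinates of $X$ may be dependent. Those with $\beta_s=0$ vanish and are ignored in the estimates below.

For a nonnegative matrix, the chain rule for entropy says

$$\phi(\text{row sums})+\sum_s\phi(\text{row }s)=\phi(\text{column sums})+\sum_i\phi(\text{column }i).$$

Apply this to $(z_o(s)b_i(s))_{s,i}$. Together with (6), it yields

$$\langle z_o,X\rangle\overset d=p_oL+\theta_o,\qquad\theta_o=f_o(\beta)-\sum_if_o(b_i).\tag{9}$$

Let $\mathbf X=(X^1,\dots,X^5)$ consist of five independent copies of $X$. For an array $\xi=(\xi^1,\dots,\xi^5)\in\mathbb R^{5\times N}$, define $\Phi(\xi)_o=\operatorname{med}_j\langle z_o,\xi^j\rangle$. Set $Y=\Phi(\mathbf X)$ and $y(\sigma)=\mathbb EY$. By (7)–(9), this expectation exists, and

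$$y(\sigma)_o=p_o\,\mathbb E\operatorname{med}(L_1,\dots,L_5)+f_o(\beta)-\sum_if_o(b_i).$$

The tuple $\sigma^0=(\beta_s\mathbf e_s)_{s\in S}$ of point masses has the same sum $\beta$, and $f$ vanishes on its members. Hence $\sum_if(b_i)=y(\sigma^0)-y(\sigma)$. Since $g$ is symmetric, it suffices to prove

$$\mathbb E_g\sup_\sigma\langle g,y(\sigma)\rangle\le c\sqrt{w\log(e\Lambda)}.\tag{10}$$

By separability and monotone convergence, we may restrict the supremum to a finite family of admissible tuples.

**Step 2: rounding.** From now on, $t$ ranges over $\{2^k:k\in\mathbb Z\}$. If $t^2\le\beta_s|X_s|$, let $X_{t,s}$ be $X_s$ rounded toward zero to a multiple of $t$. Otherwise, let $X_{t,s}=0$. Apply this rule to all five copies to obtain $\mathbf X_t$, and set $Y_t=\Phi(\mathbf X_t)$.

The rounding error $D=X-X_t$ satisfies

$$|D_s|\le\min\big\{|X_s|,\ \max(t,t^2/\beta_s)\big\}.$$

If $t\le\beta_s$, then $|D_s|\le t$. If $t>\beta_s$, then (7) gives

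$$\mathbb ED_s^2\le\int_0^{t^2/\beta_s}2u\,\frac{11\beta_s}{u}\,du=22t^2,\qquad\mathbb E|D_s|\le(t^2/\beta_s)^{1/8}\,\mathbb E|X_s|^{7/8}.$$

In both cases,

$$\mathbb ED_s^2\le22t^2,\qquad\mathbb E|D_s|\le c\beta_s^{3/4}t^{1/4}.\tag{11}$$

The median is $1$-Lipschitz in the maximum norm. By Minkowski's inequality and (5),

$$\mathbb E(Y_o-Y_{t,o})^2\le5\,\mathbb E\langle z_o,D\rangle^2\le110w^2t^2.\tag{12}$$

We need a better estimate when $wt\ge p_o$. In that case put $a=p_o^{3/4}(wt)^{1/4}\ge p_o$. Hölder's inequality and (11) give $\mathbb E|\langle z_o,D\rangle|\le ca$. By (7), (9) and Markov's inequality, each of $\langle z_o,X\rangle-\theta_o$ and $\langle z_o,X_t\rangle-\theta_o$ exceeds $u$ in absolute value with probability at most $ca/u$. Applying (8) to both,

$$\mathbb E(Y_o-Y_{t,o})^2\le c\,p_o^{3/2}(wt)^{1/2}\qquad(wt\ge p_o).\tag{13}$$

Use (12) for $wt<p_o$ and (13) otherwise. The two geometric series give $\sum_tt^{-1}\mathbb E(Y_o-Y_{t,o})^2\le cwp_o$. Summing over $o$ and using the triangle inequality,

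$$\sum_tt^{-1}\,\mathbb E\|Y_t-Y_{2t}\|_2^2\le cw.\tag{14}$$

As $t\to0$, (12) shows that $\mathbb EY_t\to y(\sigma)$. As $t\to\infty$, we have $Y_t\to0$ almost surely. Also, $|Y_{t,o}|\le\operatorname{med}_j\sum_sz_o(s)|X^j_s|$, which is integrable by (7), a union bound over $s$, and (8). Hence $\mathbb EY_t\to0$ as $t\to\infty$.

**Step 3: description length.** For $\xi\in(t\mathbb Z)^{5\times N}$, define

$$\ell_t(\xi)=5\sum_s\log\Big(1+\frac{4\mu_s^2}{t^2}\Big)+2\sum_{(j,s):\,\xi^j_s\ne0}\log\frac{|\xi^j_s|}{\mu_s}.$$

This function does not depend on $\sigma$. Since $\sum_{k\ne0}k^{-2}<4$, we have $\sum_\xi e^{-\ell_t(\xi)}\le1$. In particular, $\ell_t\ge0$.

For the first term, $\sum_tt\log(1+4\mu_s^2/t^2)\le c\mu_s$. For the second, $X_{t,s}\ne0$ implies both $t\le\sqrt{\beta_s|X_s|}$ and $|X_{t,s}|/\mu_s\le\Lambda|X_s|/\beta_s$. With $\log_+=\max(\log,0)$, it follows that

$$\mathbb E\sum_{t:\,X_{t,s}\ne0}t\log_+\frac{|X_{t,s}|}{\mu_s}\le2\beta_s\,\mathbb E\big[\sqrt{|L|}\log_+(\Lambda|L|)\big]\le c\beta_s\log(e\Lambda).$$

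Summing over the states and the five copies,

$$\sum_tt\,\mathbb E\,\ell_t(\mathbf X_t)\le c\log(e\Lambda).\tag{15}$$

**Step 4: chaining.** We combine the scales by chaining with code lengths, in the manner of Audibert and Bousquet [2007]. For $\lambda>0$, put

$$W_t(g)=\sum_{\xi,\xi'}\exp\Big(\frac\lambda t\langle g,\Phi(\xi)-\Phi(\xi')\rangle-\frac{\lambda^2}{2t^2}\|\Phi(\xi)-\Phi(\xi')\|_2^2-\ell_t(\xi)-\ell_{2t}(\xi')\Big),$$

where $\xi\in(t\mathbb Z)^{5\times N}$ and $\xi'\in(2t\mathbb Z)^{5\times N}$. This quantity does not depend on $\sigma$. Since $\mathbb Ee^{\langle g,x\rangle}\le e^{\|x\|_2^2/2}$, we have $\mathbb EW_t\le1$, and so $\mathbb E\log W_t\le0$.

Each term of the sum is at most $W_t(g)$. Thus, for every $\sigma$ and every realization of $\mathbf X$,

$$\langle g,Y_t-Y_{2t}\rangle\le\frac{\lambda}{2t}\|Y_t-Y_{2t}\|_2^2+\frac t\lambda\big(\ell_t(\mathbf X_t)+\ell_{2t}(\mathbf X_{2t})+\log W_t(g)\big).$$

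Hold $g$ fixed, average over $\mathbf X$, and sum over $2^{-k}\le t<2^k$. By (14) and (15),

$$\langle g,\mathbb EY_{2^{-k}}-\mathbb EY_{2^k}\rangle\le c\lambda w+\frac{c\log(e\Lambda)}\lambda+\sum_{2^{-k}\le t<2^k}\frac t\lambda\log W_t(g).$$

The right side is the same for all $\sigma$. Take the maximum over the finite family, take the expectation over $g$, and let $k\to\infty$. The choice $\lambda=\sqrt{\log(e\Lambda)/w}$ proves (10). ∎

### A.3 Removing a Constant Fraction of the Observations

Set $\kappa=10^{-4}$.

**Lemma 3.** *Assume (5) and $N\le\kappa m$. There is $x\in[-1,1]^m$, with at least $\kappa m/2$ entries equal to $-1$, such that*

$$\sum_ox_oz_o=0,\qquad\sup_{b\in\Delta}|\langle x,f(b)\rangle|\le c\sqrt w.$$

*Proof.* Let $\mathcal M$ be the set of $\mu\in\Delta$ whose entries are positive integer multiples of $1/(2N)$. Then $|\mathcal M|=\binom{2N-1}{N-1}\le4^N$. Every $\beta\in\Delta$ satisfies $\beta\le2\mu$ for some $\mu\in\mathcal M$, because $\sum_s(\lfloor N\beta_s\rfloor+1)\le2N$. This is an elementary instance of a ratio cover [Compton et al., 2026].

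Let $\mathcal F=\operatorname{conv}\{\pm f(b):b\in\Delta\}$, which is compact and convex. By homogeneity, each of its members has the form $\sum_i\pm f(b_i)$ with $b_i\ge0$ and $\sum_ib_i\in\Delta$. Therefore

$$\mathcal F\subseteq\bigcup_{\mu\in\mathcal M}(\mathcal F_{\mu,2}-\mathcal F_{\mu,2}).\tag{16}$$

Define the seminorm $\|x\|_\mu=\sup_{v\in\mathcal F_{\mu,2}}|\langle x,v\rangle|$, and let $g$ be a standard Gaussian vector. Lemma 2 gives $\mathbb E\|g\|_\mu\le\eta$ for all $\mu$, where $\eta=c\sqrt w$. For $I\subseteq\{1,\dots,m\}$, put

$$B_\mu=\{x:\|x\|_\mu\le4\eta\},\qquad U_I=\Big\{x:\sum_ox_oz_o=0,\ \ x_o=0\text{ for }o\in I\Big\}.$$

Suppose $|I|\le\kappa m$, and let $\Pi$ be the orthogonal projection onto $U_I$. The codimension of $U_I$ is at most $2\kappa m$, so $\mathbb E\|g-\Pi g\|_2^2\le2\kappa m$. Since $\mathbb E[g\mid\Pi g]=\Pi g$, Jensen's inequality gives $\mathbb E\|\Pi g\|_\mu\le\eta$. Two applications of Markov's inequality show that

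$$\mathbb P\big(\operatorname{dist}(g,B_\mu\cap U_I)\le\sqrt m/10\big)\ge1/2.$$

The distance is a $1$-Lipschitz function of $g$. By Gaussian concentration about the median, it exceeds $\sqrt m/5$ with probability at most $e^{-m/200}$. There are at most $(4e/\kappa)^{\kappa m}$ pairs $(\mu,I)$. Hence, with probability at least $1-e^{-m/300}$,

$$\operatorname{dist}(g,B_\mu\cap U_I)\le\sqrt m/5\qquad\text{for all }\mu\in\mathcal M,\ |I|\le\kappa m.\tag{17}$$

On the other hand, $\operatorname{dist}(g,[-1,1]^m)^2=\sum_o(|g_o|-1)_+^2$ has mean at least $0.15m$ and variance at most $3m$. Since $m\ge10^4$, Chebyshev's inequality shows that

$$\operatorname{dist}(g,[-1,1]^m)>\sqrt m/5\tag{18}$$

with probability at least $0.9$. Fix a vector $g$ satisfying both (17) and (18).

Let $B_*=\{x:\langle x,v\rangle\le8\eta\text{ for all }v\in\mathcal F\}$, a closed symmetric convex set. For $|I|\le\kappa m$, consider the compact convex set $G_I=\{x\in U_I:\|x-g\|_2\le\sqrt m/5\}$. By (16) and (17), every $v\in\mathcal F$ has some $x\in G_I$ with $\langle x,v\rangle\le8\eta$. The minimax theorem gives

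$$\min_{x\in G_I}\max_{v\in\mathcal F}\langle x,v\rangle=\max_{v\in\mathcal F}\min_{x\in G_I}\langle x,v\rangle\le8\eta.$$

Consequently,

$$\operatorname{dist}(g,B_*\cap U_I)\le\sqrt m/5\qquad\text{for all }|I|\le\kappa m.\tag{19}$$

We finish with the projection argument of Rothvoss [2017]. Let $x$ be the point of $B_*\cap U_\emptyset\cap[-1,1]^m$ nearest to $g$, and let $I=\{o:|x_o|=1\}$. By convexity, $x$ remains the nearest point when the inactive cube constraints, those with $o\notin I$, are dropped. The enlarged feasible set contains $B_*\cap U_I$. If $|I|\le\kappa m$, then (19) gives $\|x-g\|_2\le\sqrt m/5$, contradicting (18). Hence $|I|>\kappa m$, and one of $x$ and $-x$ has the required properties. ∎

### A.4 Theorem 1

We iterate Lemma 3, following the scheme of Reis and Rothvoss [2020]. Put $c_0=2/\kappa$, and suppose first that $C\ge c_0N$.

Start from $Z$, and suppose the current reweighting has $n>C$ nonzero likelihood vectors. Their $\ell_1$ norms sum to $N$, so some $m\ge n/2\ge N/\kappa$ of them have norm at most $w=2N/n$. Apply Lemma 3 to these vectors and replace each $z_o$ among them by $(1+x_o)z_o$.

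All vectors remain nonnegative, and their total is still $\mathbf 1$. At most $(1-\kappa/4)n$ of them are nonzero. By homogeneity of $\phi$, the expected entropy at $b$ changes by $\langle x,f(b)\rangle$, whose absolute value is at most $c\sqrt{N/n}$.

Repeat until at most $C$ vectors remain. Counting backward from the last step, with index $j=0$, step $j$ starts with more than $C(1-\kappa/4)^{-j}$ vectors. The total error is therefore at most

$$c\sqrt{N/C}\sum_{j\ge0}(1-\kappa/4)^{j/2}=O\big(\sqrt{N/C}\big).$$

Now suppose $C<c_0N$. First reduce to $c_0N$ observations, with error at most $c$. Then form at most $C$ clusters of size at most $\lceil c_0N/C\rceil\le2c_0N/C$. By (2), the total error is at most $\log(N/C)+c$. For $N\le C<c_0N$, this is at most a universal multiple of $\sqrt{N/C}$. A sufficiently large $c_1$ covers all cases. ∎

### A.5 Corollaries 1.1 and 2.1

By Lemma 1 and Theorem 1, the two expected immediate rewards differ by at most $|\omega_2|\varepsilon(N,C)$ at every belief and action. Both recursions use the same law for the next belief, so

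$$|\bar V^\pi(b_t)-V^\pi(b_t)|\le|\omega_2|\varepsilon(N,C)+\mathbb E_o|\bar V^\pi(b_{t+1})-V^\pi(b_{t+1})|.$$

Backward induction from time $\mathcal T$ proves Corollary 1.1. For Corollary 2.1, use Theorem 2(ii) and replace $\mathbb E_o$ by the weighted average over children, which is again common to both recursions. ∎

### A.6 Theorem 2

**(i)** Discard observations with $z_o=0$, and define

$$P(do)=\frac{\|z_o\|_1}{N}\nu(do),\qquad u_o=\frac{z_o}{\|z_o\|_1}\in\Delta.$$

Thus $P$ is the law of the observation when the state is uniform, and

$$N\,\mathbb E_Pu_o=\mathbf 1,\qquad h_Z(b)=N\,\mathbb E_P\phi(u_o\circ b).\tag{20}$$

Fix $\eta>0$. By uniform continuity on $\Delta\times\Delta$, there is a finite set $\Delta_0\subset\Delta$ such that each $b\in\Delta$ has some $b'\in\Delta_0$ with $\sup_{u\in\Delta}|\phi(u\circ b)-\phi(u\circ b')|\le\eta/N$.

The mean of a bounded finite-dimensional random vector is a finite convex combination of its values. Hence some finitely supported law $P'$ has the same means as $P$ for $u_o$ and for all $\phi(u_o\circ b')$ with $b'\in\Delta_0$. The vectors $NP'(o)u_o$ form a finite reweighting of $Z$, with error at most $2\eta$ at every belief. Take $\eta=\min(1,\sqrt{N/C})$ and apply Theorem 1 to this reweighting. The extra error is absorbed by taking $c_1$ larger by $2$ than A.4 requires.

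**(ii)** Put $\rho=\sum_mz_m$. Particles with $\rho_i=0$ contribute no term to the sum over $i$ in (4), and we omit those indices. Rearranging (4),

$$\hat h=\hat\eta\sum_m\phi(z_m\circ q)+\hat\eta\sum_i\rho_iq^i\log\frac{q^i}{\tau_i},\qquad\hat\eta=\frac1{\langle\rho,q\rangle}.$$

The first term equals $h_{Z'}(b')$ for the observation model $Z'(m\mid i)=z_m(i)/\rho_i$ and the belief $b'=\hat\eta\,\rho\circ q$. The model $Z'$ depends on neither $q$ nor $T$.

Take the weights $\alpha_m$ that Theorem 1 provides for $Z'$. They satisfy $\sum_m\alpha_mz_m=\rho$, so they preserve $\hat\eta$, the second term and the estimated state-dependent reward. They change the first term by at most $c_1\sqrt{N/C}$. ∎

### A.7 Theorem 3

**(i)** Here $h_Z=0$. An observation with at most $C$ values carries at most $\log C$ nats, so $h_{\bar Z}\ge\log N-\log C$ at the uniform belief.

**(ii)** Let $\epsilon=\sup_{b\in\Delta}|h_{\bar Z}(b)-h_Z(b)|$. Since $C\ge N$, we may assume $\epsilon\le10^{-6}$.

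Represent each model by a random vector $u\in\Delta$ as in (20), writing $\mathbb E$ for $Z$ and $\bar{\mathbb E}$ for $\bar Z$. Under $Z$, the vector $u$ is uniform on a uniformly chosen pair of states. Under $\bar Z$, it takes at most $C$ values. Its mean is $\mathbf 1/N$ in both cases.

**Step 1: from entropy to second moments.** With $\psi(x)=x\log x$, equation (20) becomes

$$h_Z(b)=N\,\mathbb E\psi(\langle u,b\rangle)-\sum_s\psi(b_s)-N\sum_sb_s\,\mathbb E\psi(u_s),$$

and likewise for $\bar Z$. Fix $v\in\{-1,1\}^N$ and put $y=\langle u,v\rangle\in[-1,1]$. For $\lambda\in\{1,2\}$, define

$$k_\lambda(y)=\psi(\lambda+y)+\psi(\lambda-y)-2\psi(\lambda)=\sum_{j\ge1}\frac{\lambda^{1-2j}y^{2j}}{j(2j-1)}.$$

The term that is linear in $b$ cancels in a second difference, so

$$h_Z(\lambda\mathbf 1+v)+h_Z(\lambda\mathbf 1-v)-2h_Z(\lambda\mathbf 1)=N\big(\mathbb Ek_\lambda(y)-k_\lambda(1)\big).$$

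By homogeneity, $|h_{\bar Z}(b)-h_Z(b)|\le\epsilon\|b\|_1$ on $\mathbb R^N_+$. It follows that $|\bar{\mathbb E}k_\lambda(y)-\mathbb Ek_\lambda(y)|\le4\lambda\epsilon$.

Put $d_\lambda(y)=k_\lambda(1)y^2-k_\lambda(y)$. The series shows that

$$d_1(y)\ge\frac{y^2(1-y^2)}6,\qquad0\le d_2(y)\le\frac{d_1(y)}8,\qquad k_1(1)\le2,\qquad k_2(1)\ge\frac12.$$

Under $Z$ we have $y\in\{-1,0,1\}$, and $d_\lambda$ vanishes at these points. With $\Gamma=\bar{\mathbb E}y^2-\mathbb Ey^2$, we obtain $|k_\lambda(1)\Gamma-\bar{\mathbb E}d_\lambda(y)|\le4\lambda\epsilon$. Hence

$$\bar{\mathbb E}d_1(y)\le2|\Gamma|+4\epsilon,\qquad\frac{|\Gamma|}2\le\frac{\bar{\mathbb E}d_1(y)}8+8\epsilon.$$

Solving these inequalities gives, for every sign vector $v$,

$$|\bar{\mathbb E}y^2-\mathbb Ey^2|\le34\epsilon,\qquad\bar{\mathbb E}\big[y^2(1-y^2)\big]\le432\epsilon.\tag{21}$$

**Step 2: the abstract posteriors often have two large entries.** Averaging the first inequality in (21) over uniform $v$ gives $\bar{\mathbb E}\|u\|_2^2\le1/2+34\epsilon$. Thus $\max_su_s\ge0.9$ has probability at most $2/3$ under $\bar Z$.

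Recall that $\kappa=10^{-4}$. Fix a vector $u$ whose largest entry is below $0.9$ and whose other entries are below $\kappa$. Draw the $v_s$ independently with $\mathbb P(v_s=1)=3/4$. Conditional on the largest entry receiving sign $+1$, the variable $y$ has mean in $[0.5,0.95]$ and variance at most $\kappa$. By Chebyshev's inequality, $y\in[0.48,0.97]$ with unconditional probability at least $9/16$. Consequently, $\mathbb E_v[y^2(1-y^2)]\ge1/40$.

By the second inequality in (21), such vectors $u$ have probability at most $40\cdot432\epsilon\le1/12$ under $\bar Z$. Therefore, with probability at least $1/4$, the vector $u$ has two entries that are at least $\kappa$.

**Step 3: comparing the second-moment matrices.** To each abstract observation with two such entries, assign an ordered pair $(s,s')$ of distinct states with $u_s,u_{s'}\ge\kappa$. Let $n_s$ be the number of observations whose first state is $s$, and let $P_s$ be their total probability. Then

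$$\sum_sn_s\le C,\qquad\sum_sP_s\ge\frac14,\qquad\kappa P_s\le\bar{\mathbb E}u_s=\frac1N.$$

At most $\kappa N/8$ states have $n_s>8C/(\kappa N)$, and they contribute at most $1/8$ to $\sum_sP_s$.

If $n_s>0$, row $s$ of $\bar{\mathbb E}[uu^\top]$ has mass at least $\kappa^2P_s$ on at most $n_s$ off-diagonal entries. Its off-diagonal part therefore has Euclidean norm at least $\kappa^2P_s/\sqrt{n_s}$. Every off-diagonal entry of $\mathbb E[uu^\top]$ equals $1/(2N(N-1))\le N^{-2}$.

Let $A$ be $\bar{\mathbb E}[uu^\top]-\mathbb E[uu^\top]$ with its diagonal set to zero, and let $A_s$ be its rows. The preceding estimates give

$$\sum_s\|A_s\|_2\ge\frac{\kappa^2}8\sqrt{\frac{\kappa N}{8C}}-\frac1{\sqrt N}.\tag{22}$$

For an upper bound, note that the removed diagonal has trace at most $34\epsilon$ in absolute value, by averaging (21) over uniform $v$. So $|v^\top Av|\le68\epsilon$ for all sign vectors, and by multilinearity for all $v\in[-1,1]^N$. Applying this to $(v+v')/2$ and $(v-v')/2$ gives $|v'^\top Av|\le136\epsilon$ for sign vectors $v,v'$. Hence $\|Av\|_1\le136\epsilon$. Averaging over uniform $v$ and using Khintchine's inequality $\mathbb E_v|\langle A_s,v\rangle|\ge\|A_s\|_2/\sqrt2$,

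$$\sum_s\|A_s\|_2\le200\epsilon.\tag{23}$$

If $c_2$ is small enough and $C\le c_2N^2$, the second term in (22) is at most half the first. Comparing (22) with (23), and decreasing $c_2$ if needed, gives $\epsilon\ge c_2\sqrt{N/C}$. ∎

### A.8 Proposition 1

Put $p=(\log C)/N$. Let the observation be a set $O\subseteq S$ that contains the true state, and contains every other state independently with probability $p$. At the uniform belief the posterior is uniform on $O$, so

$$h_Z(b)=\mathbb E\log|O|\le\log(1+\log C).$$

Let $G$ map observations to their cluster labels. Let $O^0$ contain each state independently with probability $p$, so that $Z(\cdot\mid s)$ is the law of $O^0$ given $s\in O^0$. Write $Q$ for the law of $G(O^0)$, and $Q_s$ for its law given $s\in O^0$. The mutual information between the state and the cluster label is at most

$$\frac1N\sum_sD_{\rm KL}(Q_s\|Q)\le\frac1{Np}\sum_sI\big(\mathbf 1_{\{s\in O^0\}};G(O^0)\big)\le\frac{I(O^0;G(O^0))}{Np}\le\frac{\log C}{Np}=1.$$

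The second inequality uses the independence of the indicators. Hence $h_{\bar Z}(b)\ge\log N-1$, and the claim follows. ∎

### A.9 Theorem 4

Put $w=N/C$. The samples $o_j$ have the law $P$ of (20), and $\tilde z_j=wu_{o_j}$. Thus $\mathbb E\tilde h(b)=h_Z(b)$. Define

$$\Xi=\sup_{b\in\Delta}|\tilde h(b)-h_Z(b)|,\qquad\rho=\max_s\sum_j\tilde z_j(s).$$

By continuity, the supremum can be taken over a countable set.

Each $u_{o_j}(s)$ lies in $[0,1]$ and has mean $1/N$. Therefore $\mathbb Ee^{\rho/w}\le Ne^{(e-1)/w}$, and Jensen's inequality gives $\mathbb E\rho\le w\log N+e-1\le3$.

Conditional on the samples, the vectors $\tilde z_j/\rho$ satisfy (5) with $w/\rho$ in place of $w$. Take $\mu$ uniform and $\Lambda=N$, so that every single belief is admissible. Symmetrization with independent signs $g_j$, followed by Lemma 2, gives

$$\mathbb E\,\Xi\le2\,\mathbb E\sup_{b\in\Delta}\Big|\sum_jg_j\phi(\tilde z_j\circ b)\Big|\le c\,\mathbb E\sqrt{\rho w\log(eN)}\le c\sqrt{w\log(eN)}.$$

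For concentration, fix $b\in\Delta$ and put $x=\tilde z_j\circ b$ and $p=\|x\|_1$. If $p>0$, let $H=\mathcal H(x/p)$. The Jensen and Cauchy–Schwarz inequalities give

$$pe^H\le\Big(\sum_s\sqrt{x_s}\Big)^2\le\|\tilde z_j\|_1\|b\|_1=w.$$

Both $H$ and $H^2$ are at most $e^H$, so $0\le\phi(x)\le w$ and $\phi(x)^2\le wp$. These bounds also hold when $p=0$. Since $\mathbb Ep=1/C$, the centered summands of $\tilde h(b)$ are bounded by $w$ and have total variance at most $w$.

We use Talagrand's inequality in the form of Bousquet [2002]. For the supremum $\Xi$ of the absolute value of a countable family of centered i.i.d. sums, with summands bounded by $U$ and total variance at most $\sigma^2$, it states that

$$\mathbb P\Big(\Xi>\mathbb E\Xi+\sqrt{2a(\sigma^2+2U\,\mathbb E\Xi)}+Ua/3\Big)\le e^{-a}\qquad(a>0).$$

Take $U=\sigma^2=w$ and $a=\log(1/\delta)$. With probability at least $1-\delta$,

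$$\Xi\le2\,\mathbb E\Xi+\sqrt{2wa}+2wa\le c\sqrt{w\log(eN/\delta)},$$

where the last step uses $wa\le1$. ∎
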